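# Self-sustained waves in string-stable platoons with limits on acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persistent oscillations of identical adaptive cruise control vehicles are analyzed for the linear control law with headway time $h$ and limited acceleration. For instantaneous mechanical response and limits $\pm a_{max}$, every string-stable choice of gains admits exact periodic traveling waves. The lag between successive vehicles can have any value greater than $h$, and no other positive value. Waves exist on every ring of three or more vehicles, but not of two, and they are collision free under an explicit bound on $a_{max}$. For strictly string-stable gains, waves exist on all large rings for any two finite limits. If one limit is removed, they are absent from all rings exactly when the linear impulse response is nonnegative. Waves of long period also exist for any positive response time, delay and acceleration-feedback gain. Finally, with instantaneous response, a finite platoon whose leader alternates slowly enough between $\pm a_{max}$ has a locally stable motion in which the oscillation does not die out along the platoon.

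## 1. Introduction

Adaptive cruise control (ACC) is expected to suppress stop-and-go traffic if its gains give string stability. For the constant headway time policy with sensitivity $\alpha$ and relative-velocity gain $k$, the requirement is $\alpha+2k\ge 2/h$ [1]. This condition is linear and takes no account of limits on acceleration.

Davis [2] added such limits and tested the platoon with a leader that alternates between $\pm a_{max}$. He proved that for $k=1/h$ a platoon starting in equilibrium never needs more acceleration than its leader. His simulations showed the oscillation fading along the platoon, and they showed recovery from some initial states that drive a vehicle to its limit. Lunze [3] related collision avoidance in linear platoons to positivity of the impulse response.

The question asked here is whether Davis's test maneuver can reproduce itself. Can each vehicle pass it to the next, undiminished and without collisions, although the gains are string stable? If so, which gains prevent this? In his model with instantaneous response, none do, provided the oscillation fits within the available headway.

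Saturation is known to affect stability. Zhou et al. [4] found in experiments and simulations that a string-stable vehicle can overshoot when its leader exceeds its limits. Li and Zhou [5] approximated the forced response with describing functions. Closest to the present work, numerical bifurcation studies of rings have found oscillations coexisting with stable uniform flow [6–8], and bistability has been seen in vehicle experiments [9]. These findings rest on approximation or on particular parameter values.

Exact waves are known for optimal velocity models that are linearly unstable at some headways [10, 11], and periodic motions are known for saturated agents in discrete time [12]. Guarantees under input constraints have been obtained by redesigning the controller [13–15]. I know of no earlier proof that saturation sustains waves for all string-stable gains, or of a criterion for when removing one limit eliminates them.

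Sec. 2 gives the model and the cases in which oscillations decay. The waves are constructed in Sec. 3 and their size is bounded in Sec. 4. Unequal limits are treated in Sec. 5 and mechanical response in Sec. 6. Sec. 7 returns to Davis's leading vehicle, and Sec. 8 contains the conclusions.

## 2. Simple model

In this section I define the model and show when oscillations must die out. Vehicle $n$ follows vehicle $n-1$ with headway $H_n=x_{n-1}-x_n-D$ and relative velocity $r_n=v_{n-1}-v_n$. Here $D$ is the vehicle length plus a margin. The equations are

$$\dot H_n=r_n,\qquad \dot v_n=a_n=\operatorname{sat}A_n,\qquad A_n=\alpha(H_n/h-v_n)+kr_n, \tag{2.1}$$

where $\alpha>0$, $k\ge0$, and sat clips its argument to $[-a_{max},a_{max}]$.

All results refer to this linear spacing law. It coincides with the model of [2] in the range

$$0<H_n<hv_{max}, \tag{2.2}$$

where there are no collisions and the speed limit is inactive. Adding $\bar v$ to every velocity and $h\bar v$ to every headway preserves Eq. (2.1), and deviations from uniform flow scale with the limits. Any bounded solution therefore fits into the range (2.2) if the limits are small enough.

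In derivations I use units with $h=a_{max}=1$. Let

$$\beta=\alpha+k,\qquad \sigma=\alpha+2k .$$

String stability, $\sigma\ge2$, is assumed throughout. Differentiating Eq. (2.1) gives

$$\dot A_n=\alpha(r_n-a_n)+k(a_{n-1}-a_n). \tag{2.3}$$

On a ring the index is taken modulo $N$ and $\sum H_n$ is fixed. Without saturation, the transfer function between successive vehicles is

$$G(s)=\frac{ks+\alpha}{s^2+\beta s+\alpha}. \tag{2.4}$$

At $s=i\omega$ the squared modulus of the denominator exceeds that of the numerator by $\omega^4+\alpha(\sigma-2)\omega^2$. Thus $|G|<1$ in the closed right half-plane except at $s=0$. The only ring mode that does not decay is a change in the length of the ring, so uniform flow is exponentially stable for the linear equations.

Now consider a solution that is bounded for $-\infty<t<\infty$ and has $|r_n|\le1$. By Eq. (2.3), $\dot A_n\le0$ whenever $A_n>1$. If $A_n>1$ at some time, then $a_n=1$ at all earlier times, which contradicts boundedness. Likewise $A_n\ge-1$. The solution is therefore unsaturated, and on a ring it must be uniform flow. Every limit point of a solution bounded for $t\ge0$ lies on a solution bounded for all $t$, so the argument applies to the limit set.

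For $N=2$ no assumption on $r_n$ is needed. Let $\Phi(A)=\int_0^A\operatorname{sat}z\,dz$. Then

$$\frac{d}{dt}\Big[\Phi(A_1)+\Phi(A_2)+\frac\alpha2r_1^2\Big]=-\alpha(a_1^2+a_2^2)-k(a_1-a_2)^2 . \tag{2.5}$$

The variables $A_1,A_2,r_1$ determine the state, and the bracket has bounded sublevel sets. If the right side vanishes identically, then $A_1=A_2=0$, and $r_1=0$ by Eq. (2.3). LaSalle's principle gives convergence.

**Result 1.** *Let $\alpha+2k\ge2/h$. On a ring of two vehicles every solution of Eq. (2.1) tends to uniform flow. On any ring, so does every bounded solution with $\limsup_{t\to\infty}|r_n|\le ha_{max}$ for all $n$.*

## 3. Traveling waves

In this section I show that the threshold $ha_{max}$ is exactly where waves begin. While two successive vehicles are at the same limit, their relative velocity is frozen. If its magnitude exceeds $ha_{max}$, a spacing error builds up. The error makes the follower late at the next reversal, which can restore the excess relative velocity.

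As in [10, 11], I look for a motion in which each vehicle repeats its predecessor after a lag $T>0$:

$$v_n(t)=\bar v+w(t-nT),\qquad H_n(t)=\bar v+\int_0^Tw(t-nT+s)\,ds. \tag{3.1}$$

A *wave* is such a solution with $w$ periodic and nonconstant. If the period is $P$, the wavelength is $\lambda=P/T$ vehicles. The wave fits a ring when $N/\lambda$ is an integer.

If $T\le1$, then $|r_n|\le1$ and the motion is unsaturated by Sec. 2. Since $|G(i\omega)|<1$ for $\omega\ne0$, the function $w$ is constant. So let $T>1$ and define

$$\epsilon=\alpha(T-1),\qquad K(s)=\alpha(T-s)+k,\qquad m=\int_0^TK\,ds=\frac{(\epsilon+\sigma)T}{2}>1, \tag{3.2}$$

with $K=0$ for $s>T$. The command of vehicle 0 is $A(t)=\epsilon w(t)+\int_0^TK(s)a(t+s)\,ds$. It depends on the future of $a$, so I reverse time. The functions $b(t)=a(-t)$, $B(t)=A(-t)$ and $W(t)=w(-t)$ obey

$$B(t)=\epsilon W(t)+\int_0^TK(s)b(t-s)\,ds,\qquad \dot W=-b,\qquad b=\operatorname{sat}B. \tag{3.3}$$

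The state at time $t$ consists of $W(t)$ and the values of $b$ on $[t-T,t]$. I start from

$$b=-1\ \text{ on }[-T,0],\qquad \epsilon W(0)=m-1, \tag{3.4}$$

so that $B(0)=-1$. The aim is to show that the solution later reaches the negative of this state.

Let $y$ be the function $b$ obtained when sat is omitted for $t\ge0$, and let $p=\dot y$. For $t<0$ put $y=-1$ and $p=0$. Differentiating Eq. (3.3) gives, for $t\ge0$,

$$p(t)+\epsilon y(t)=\int_0^TK(s)p(t-s)\,ds, \tag{3.5a}$$

$$\dot p(t)=\beta p(t)-kp(t-T)-\alpha\int_0^Tp(t-s)\,ds,\qquad p(0)=\epsilon . \tag{3.5b}$$

Derivatives are taken from the right. Eq. (3.5a) is a linear Volterra equation. Its solution is continuous on $t\ge0$ and depends continuously on $T$, uniformly on bounded intervals.

String stability enters through the following form of the bathtub principle [16]. Suppose $f$ is continuous at $0$, $f(0)>0$, and $0\le f\le f(0)$ on $[0,T]$. Then

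$$\int_0^TKf\,ds\le f(0)\quad\Longrightarrow\quad \beta f(0)-kf(T)-\alpha\int_0^Tf\,ds>0. \tag{3.6}$$

To prove this, take $f(0)=1$ and let $\chi$ be the indicator of $[T-1,T]$. Since $K$ decreases and $K(T-1)=\beta$, the product $(K-\beta)(f-\chi)$ is nonnegative, and it is positive near $s=0$. Also $\int K\chi=\sigma/2\ge1$. Hence

$$\beta\Big(\int_0^T f\,ds-1\Big)<\int_0^T Kf\,ds-\frac\sigma2\le0 .$$

Together with $f(T)\le1$, this gives Eq. (3.6).

First I show that $p$ increases strictly as long as $y\le0$. It does so initially, because $\dot p(0)=\beta\epsilon$. Suppose it has increased up to a time $t>0$ with $y(t)\le0$. By Eq. (3.5a), the function $f(s)=p(t-s)$ satisfies the hypothesis of Eq. (3.6). Eq. (3.5b) then gives $\dot p(t)>0$, and the increase continues.

Next fix $t_-\ge0$ in this initial interval, with $y(t_-)<0$. I claim that $p$ stays above $p(t_-)$ up to and including the time when $y$ reaches $-y(t_-)$. Otherwise there is a first time $t_+>t_-$ with $p(t_+)=p(t_-)$, and $y(t_+)^2\le y(t_-)^2$. Put

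$$f(s)=\int_{t_-}^{t_+}p(t)p(t-s)\,dt . \tag{3.7}$$

Before $t_-$ we have $0\le p\le p(t_-)$, while on $[t_-,t_+]$ we have $p\ge p(t_-)$. Shifting this interval to the left cannot increase $\int p^2$, so the Cauchy–Schwarz inequality gives $0\le f\le f(0)$. Multiplying Eqs. (3.5) by $p$ and integrating yields

$$\int_0^TKf\,ds=f(0)+\frac\epsilon2\big[y(t_+)^2-y(t_-)^2\big]\le f(0), \tag{3.8a}$$

$$\beta f(0)-kf(T)-\alpha\int_0^Tf\,ds=\frac12\big[p(t_+)^2-p(t_-)^2\big]=0. \tag{3.8b}$$

This contradicts Eq. (3.6) and proves the claim.

Taking $t_-=0$ shows that $y$ rises from $-1$ to $1$ with slope at least $\epsilon$, in a time $\delta<2/\epsilon$. I call such a passage between the limits a *swing*. The claim also shows that $y$ passes each positive level faster than the opposite negative level. Therefore

$$\int_0^\delta y\,dt<0. \tag{3.9}$$

It remains to follow the solution in saturation. For later use I allow a general upper limit $M$. Suppose $y$ rises monotonically to $M$ at time $\delta_M$, and set $b=M$ afterwards. Eq. (3.3) then gives

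$$\dot B(t)=-\epsilon M+\int_0^{\delta_M}K(t-s)p(s)\,ds,\qquad t>\delta_M ,$$

so $B$ is concave there. For $t\ge\delta_M+T$ it is linear:

$$B(t)=M+\epsilon M(\delta_M+\ell_M-t),\qquad \ell_M=\frac{(m-1)(M+1)-\epsilon\int_0^{\delta_M}y\,dt}{\epsilon M}. \tag{3.10}$$

If $\ell_M>T$, then $B=M$ at both ends of $[\delta_M,\delta_M+\ell_M]$, and by concavity $B\ge M$ in between. The choice $b=M$ is then consistent. At the end of this interval the state is $-M$ times the state (3.4).

For $M=1$, Eqs. (3.2) and (3.9) give

$$\ell_1>\frac{2(m-1)}{\epsilon}=T+\frac{\sigma T-2}{\epsilon}>T. \tag{3.11}$$

The solution therefore extends to all times with $W(t+L)=-W(t)$, where

$$L(T)=\delta+\ell_1=\frac{2(m-1)}\epsilon+\int_0^\delta(1-y)\,dt . \tag{3.12}$$

The last integral equals $\int_{-1}^1(1-y)p^{-1}dy$, which lies strictly between $0$ and $2/\epsilon$. Thus

$$T+\frac{\sigma T-2}{\epsilon}<L(T)<T+\frac{\sigma T}{\epsilon}. \tag{3.13}$$

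Because $p(\delta)>0$, the wavelength $\lambda=2L/T$ is continuous in $T$. By Eq. (3.13) it tends to $2$ as $T\to\infty$. During the swing, Eq. (3.5b) gives $p\le\epsilon e^{\beta t}$, so $\delta$ and $\lambda$ tend to infinity as $T\to1$. Every $\lambda>2$ is therefore attained, and Eq. (3.13) bounds the corresponding lag:

$$1<\frac Th<\frac{\lambda+4k/\alpha}{\lambda-2}. \tag{3.14}$$

Finally, $\max|r_n|=T$, because each saturated interval is longer than $T$.

**Result 2.** *Let $\alpha+2k\ge2/h$. Eq. (2.1) has a wave with lag $T>0$ if and only if $T>h$. A ring of $N\ge3$ vehicles has a wave of wavelength $N/j$ for every integer $1\le j<N/2$. These waves satisfy Eq. (3.14) and $\max|r_n|=Ta_{max}$.*

Letting $\lambda=N\to\infty$ shows that the constant $ha_{max}$ in Result 1 cannot be increased, whatever the gains.

## 4. Waves without collisions

In this section I show that the waves fit into realistic headways. The function $w$ has zeros spaced $L$ apart, and $|w|$ is at most the distance to the nearest of them. Integrating this bound over an interval of length $T<L$ gives $|H_n-\bar v|\le T(2L-T)/4$. Using Eq. (3.14) and restoring units, I find

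$$|H_n-h\bar v|<\frac{(\lambda-1)(\lambda+4k/\alpha)^2}{4(\lambda-2)^2}\,h^2a_{max}. \tag{4.1}$$

At a maximum of $v_n$ we have $A_n=0$ and $r_n\le0$, so $hv_n\le H_n$. The reverse inequality holds at a minimum. Hence $h|v_n-\bar v|$ obeys the same bound.

On a ring with $N\ge3$, choose $j=\lfloor N/3\rfloor$, so that $3\le\lambda\le5$. In this interval $(\lambda-1)\lambda^2\le18(\lambda-2)^2$. The coefficient in Eq. (4.1) is then at most $(3+4k/\alpha)^2/2$.

**Result 3.** *Let $\alpha+2k\ge2/h$ and*

$$\tfrac12(3+4k/\alpha)^2\,ha_{max}\le\min(\bar v,\ v_{max}-\bar v). \tag{4.2}$$

*Then every ring of $N\ge3$ vehicles with mean headway $h\bar v$ has a wave with $0<H_n<hv_{max}$ and $0<v_n<v_{max}$ at all times.*

The values used in [2] include $\alpha=2$ s⁻¹, $k=1$ s⁻¹, $h=1$ s, $a_{max}=1$ m/s² and $v_{max}=32$ m/s. For these the left side of Eq. (4.2) is 12.5 m/s. At a mean velocity of 16 m/s, every ring of three or more such vehicles can oscillate forever with all headways above 3.5 m.

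## 5. Unequal limits

In this section I ask whether stronger brakes remove the waves. I assume $\sigma>2$. Reversing the signs of all deviations interchanges the two limits, so I may take them to be $-1$ and $M$, with $1\le M\le\infty$.

The Laplace transform of $p$ is $\epsilon/F_T(s)$, where

$$F_T(s)=s-\beta+ke^{-sT}+\alpha\int_0^Te^{-su}du=\frac{s^2-\beta s+\alpha+(ks-\alpha)e^{-sT}}{s}. \tag{5.1}$$

For real $s$ this function is convex, with $F_T(0)=\epsilon$ and $F_T'(0)=1-m<0$. For $T>1$ its real zeros lie in $(0,\beta)$.

Suppose $F_T(\mu)\le0$ for some $\mu>0$. By Eq. (3.5b), the function $q=e^{-\mu t}p$ satisfies

$$\dot q=-F_T(\mu)q+ke^{-\mu T}[q(t)-q(t-T)]+\alpha\int_0^Te^{-\mu s}[q(t)-q(t-s)]\,ds .$$

The right side is positive at $t=0$ and at the end of any initial interval on which $q$ increases strictly. So $q$ increases forever, and

$$\dot p\ge\mu p,\qquad p\ge\epsilon e^{\mu t}. \tag{5.2}$$

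Since $F_1(0)=0$ and $F_1'(0)=1-\sigma/2<0$, this holds with one fixed $\mu$ for all $T$ near 1.

Let $M$ be finite. As $T\to1$, Eq. (5.2) shows that $y$ reaches any fixed level in a time $O(\ln(1/\epsilon))$, while $m-1\to\sigma/2-1>0$. Hence both $\ell_M$ and $\ell_{1/M}$ in Eq. (3.10) tend to infinity. The first swing and its saturated interval multiply the state (3.4) by $-M$. The second swing is a copy of $-My$ and ends when $y=1/M$. Its saturated interval restores the state (3.4). This gives a wave whose wavelength is continuous in $T$ and tends to infinity.

Now let $M=\infty$. Denote the roots of $\mu^2-\beta\mu+\alpha$ by $\mu_1,\mu_2$. The impulse response of $G$ is nonnegative exactly when they are real and the larger one, $\mu_2$, is at least $k$. In the original units this region is

$$k\ge\frac1h,\qquad\text{or}\qquad \alpha\ge\frac1h\ \text{ and }\ k\ge2\sqrt{\frac\alpha h}-\alpha . \tag{5.3}$$

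Indeed, the polynomial equals $\alpha(1-k)$ at $\mu=k$, which settles $k\ge1$. For $2\sqrt\alpha-\alpha\le k<1$ the roots are real and on the same side of $k$. They exceed $k$ when $\alpha>k$, which here is equivalent to $\alpha\ge1$. Apart from its boundary, the second part of (5.3) is the no-collision region found by Davis.

Suppose the gains lie in the region (5.3), and take a solution bounded for all $t$. Put $g=1+A_n$, $R=1+r_n$ and $c_n=1+a_n=\max(g,0)$. Then

$$\dot R=c_{n-1}-c_n,\qquad \dot g=\alpha R-\beta c_n+kc_{n-1}. \tag{5.4}$$

The combination $z=\mu_2R-g$ satisfies

$$\dot z+\mu_1z=(\mu_2-k)c_{n-1}+\mu_1(c_n-g)\ge0, \tag{5.5}$$

so boundedness in the past gives $z\ge0$. Whenever $R<0$, it follows that $g<0$ and $\dot R\ge0$. A negative value of $R$ would then persist backward in time and make $H_n$ unbounded. Thus $R\ge0$. Now $\dot g\ge0$ whenever $g<0$, and a negative value of $g$ would make $v_n$ unbounded in the same way. The solution is unsaturated. As in Sec. 2, every bounded ring solution converges.

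Outside the region (5.3), there is a $T>1$ for which $F_T$ has no real zero. If the roots $\mu_i$ are not real, use

$$F_T(s)\ge s-\beta+\alpha\int_0^Te^{-su}du .$$

As $T\to\infty$ the right side increases to $(s^2-\beta s+\alpha)/s>0$, or to infinity at $s=0$. By compactness it is positive on $[0,\beta]$ for large $T$.

If the roots are real, then $\mu_1\le\mu_2<k<1$ and $s_0=\alpha/k<\mu_1$. Define $T$ by $e^{-s_0T}=1-s_0/\mu_2$, so that $T>1/\mu_2>1$. By convexity, $e^{-sT}-(1-s/\mu_2)$ has the sign of $s-s_0$ for $s>0$. Hence

$$\frac{sF_T(s)}\alpha=\Big(1-\frac s{\mu_1}\Big)\Big(1-\frac s{\mu_2}\Big)-\Big(1-\frac s{s_0}\Big)e^{-sT}\ \ge\ \Big(1-\frac s{\mu_2}\Big)\Big(\frac s{s_0}-\frac s{\mu_1}\Big). \tag{5.6}$$

The last expression is positive for $0<s<\mu_2$, and the middle one is positive for $s\ge\mu_2$.

Let $T_c>1$ be the largest lag below the one just found for which $F_T$ has a real zero. For $T$ slightly above $T_c$, the function $p$ must change sign. To see this I use Landau's theorem [17]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, that point is a singularity. If $p\ge0$, its transform would converge for every real $s$ and be positive and nonincreasing. But $\epsilon/F_T(s)\to0$ as $s\to-\infty$.

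Let $t_1$ be the first zero of $p$, and put $Y=y(t_1)$ and $U=\delta+T$. Eq. (5.2) holds at $T_c$. By continuity, $t_1$, $y(t_1-T)$ and $Y$ all tend to infinity as $T\downarrow T_c$, while $U$ stays bounded. Also $\dot p>0$ on $[0,U]$ for $T$ close to $T_c$. This follows from Eq. (3.5b), since postponing the jump of $p(t-T)$ only increases the right side.

After $t_1$, the earlier positive values of $p$ act in Eq. (3.5b) as a nonpositive forcing supported in $[t_1,t_1+T]$. Its total magnitude is $\int_0^TK(s)p(t_1-s)\,ds=\epsilon Y$, by Eq. (3.5a). Variation of constants therefore gives a probability density $\nu$ on $[0,T]$ such that

$$y(t_1+t)=-Y\int_0^Ty(t-s)\nu(s)\,ds,\qquad t\ge0. \tag{5.7}$$

It follows that $y$ is concave on $[t_1,t_1+U]$ and that $y(t_1+U)\le-Y$. So $y$ returns to $-1$, with nonzero slope, at a time $t_2<t_1+U$.

Write $c=1+y$. On $[t_1,t_2]$ we have $c(t)\ge(Y+1)(t_2-t)/U$, and on $[t_1-T,t_1]$ we have $c\ge c(t_1-T)$. Consequently

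$$I=\int_{t_2-T/2}^{t_2}c\,dt\to\infty\qquad\text{as }T\downarrow T_c .$$

Set $b=y$ up to $t_2$, and $b=-1$, $c=0$ afterwards. For $t>t_2$, Eq. (3.3) gives

$$\dot B=\epsilon-kc(t-T)-\alpha\int_{t-T}^tc\,ds. \tag{5.8}$$

This never exceeds $\epsilon$, and it is at most $\epsilon-\alpha I<-\epsilon$ until $t_2+T/2$. Thus $B<-1$ on $(t_2,t_2+T]$. Afterwards $\dot B=\epsilon$, and the state (3.4) recurs at $P=\int_0^{t_2}c\,dt>t_2+T$. The wavelength is again continuous in $T$ and tends to infinity.

**Result 4.** *Let $\alpha+2k>2/h$, and allow different limits on acceleration and deceleration in Eq. (2.1).*

*(a) If both limits are finite, every sufficiently large ring has a wave.*

*(b) If exactly one is finite and (5.3) fails, every sufficiently large ring has a wave.*

*(c) If exactly one is finite and (5.3) holds, every bounded solution on every ring tends to uniform flow.*

## 6. Waves with mechanical response

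In this section I return to equal limits and use the more general model of [2]:

$$\tau\dot a_n+a_n=u_n(t-t_d),\qquad u_n=\operatorname{sat}S_n,\qquad S_n=A_n-\xi a_n . \tag{6.1}$$

Here $\tau>0$, $t_d\ge0$, and the feedback gain $\xi$ is arbitrary. For periodic motion, $a$ is an average of past values of $u$, with mean delay $\theta=\tau+t_d$ and finite variance.

I seek a wave with $u(t+L)=-u(t)$ and lag $T=L-\zeta$. Let

$$\zeta_0=1+2k/\alpha-2\theta .$$

Fix $\eta>0$, restrict $\zeta$ to $|\zeta-\zeta_0|\le\eta$, and put $d=\eta/8$. The half-period $L$ is large and may depend continuously on $\zeta$. As a trial function take any continuous $u:[-d,d]\to[-1,1]$, extended by $u=1$ on $(d,L-d)$ and by antiperiodicity.

Let $w_u$ and $x_u$ be its first and second antiperiodic integrals. The antiperiodic integral of a function $f$ is $\frac12\int_{t-L}^tf$. Comparison with the square wave gives

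$$\big|w_u(t)-(|t|-L/2)\big|\le2d\quad(|t|\le L),\qquad |x_u(0)|\le dL. \tag{6.2}$$

The actual deviations $w$ and $x$ of velocity and position are the delayed averages of $w_u$ and $x_u$. They satisfy $x(t+T)=-x(t-\zeta)$ and $w(t+T)=-w(t-\zeta)$. Since $|u|\le1$, Taylor's formula gives

$$S(t)=-2\alpha x_u(t)+\alpha(\zeta-\zeta_0)w_u(t)+O(1), \tag{6.3}$$

uniformly in $t$, $u$, $\zeta$ and $L$. By Eq. (6.2), $S(0)\le-\alpha\eta L/4+O(1)$ at $\zeta=\zeta_0+\eta$, and $S(0)\ge\alpha\eta L/4-O(1)$ at $\zeta=\zeta_0-\eta$.

Map $(u,\zeta)$ to the pair consisting of $\operatorname{sat}S$ on $[-d,d]$ and $\zeta+S(0)$ clipped to the allowed interval. This is a continuous map of a closed convex set into itself. Its image is precompact, because $|\dot a|\le2/\tau$ makes $S$ uniformly Lipschitz. Schauder's theorem gives a fixed point. For large $L$, the signs at the two ends force $S(0)=0$ there.

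For $d\le|t|\le L/2$, Eqs. (6.2) and (6.3) now give

$$S(t)\operatorname{sgn}t\ge\alpha|t|(L/2-4d-\eta)-O(1)\ge1 \tag{6.4}$$

when $L$ is large. Hence $u=\operatorname{sat}S$ for all $t$, and the fixed point is a wave.

Taking $L$ constant gives a wave of any large period. If $\zeta_0\ne0$, a ring can be closed as follows. Take $\eta=|\zeta_0|/2$, choose $j$ so that $N-2j$ has the sign of $\zeta_0$ and magnitude 1 or 2, and set $L=N\zeta/(N-2j)$. Then $NT=2jL$.

**Result 5.** *For any $\tau>0$, $t_d\ge0$ and $\xi$, the model (6.1) has waves of every sufficiently long period. If $2(\tau+t_d)\ne h(1+2k/\alpha)$, every sufficiently large ring has a wave.*

## 7. Stability behind a periodic leading vehicle

In this section I show that an undamped oscillation can attract nearby motions on an open road. The model is Eq. (2.1). The leading vehicle alternates between $\pm a_{max}$ as in [2], with period $T_p=2\Lambda$.

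I construct the followers one at a time. Each acceleration changes sign under $t\to t+\Lambda$ and is saturated except for one monotone swing per half-period. Deviations of velocity and position are its antiperiodic integrals. On a swing, regard $|\dot a_n|/2$ as a probability distribution in time. Call its mean the *center* and its variance $\Sigma_n$. The leader has $\Sigma_0=0$.

Given vehicle $n-1$, try a value of $T$ and let

$$a_n(t)=y(-t)\ \text{ on }[-\delta,0],\qquad a_n(t)=-1\ \text{ on }[0,\Lambda-\delta]. \tag{7.1}$$

Choose the time origin so that this swing is centered $T$ after the corresponding swing of vehicle $n-1$. Suppose for now that $\delta\le T$ and that the swings of the two vehicles do not overlap. The swing (7.1) has center $-\vartheta$, where $\vartheta=\frac12\int_0^\delta(1-y)\,dt$, and a variance that I denote by $\Sigma(T)$.

Antiperiodicity gives $r_n(0)=-T$, and integration gives

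$$\int_0^\Lambda a_n\,dt=2\vartheta-\Lambda,\qquad \int_0^\Lambda r_n\,dt=-\Lambda T+T^2+2\vartheta T+\Sigma_{n-1}-\Sigma(T).$$

Now $A_n(0)=-\frac12\int_0^\Lambda\dot A_n\,dt$. By Eqs. (2.3) and (3.12), the condition $A_n(0)=-1$ becomes

$$(T-1)[\Lambda-L(T)]+\Sigma(T)=\Sigma_{n-1}. \tag{7.2}$$

If Eq. (7.2) holds, then $A_n$, $r_n$ and $a_{n-1}$ on $[-\delta,0]$ are those of the wave with lag $T$. So $A_n=a_n$ during the swing. On $[0,\Lambda-\delta]$ both $a_{n-1}$ and $r_n$ are nondecreasing, and Eq. (2.3) shows that $A_n$ is convex. It equals $-1$ at both ends and has initial slope $-\epsilon$, so it is below $-1$ in between. Eq. (7.1) is therefore an exact response.

By Eq. (3.13), $L(T)=T+\sigma/\alpha+O(1/T)$. For large $\Lambda$, consider the interval $|T-\Lambda+\sigma/\alpha|\le1/2$. The left side of Eq. (7.2) is large and positive at one end, and large and negative at the other. Swings last only $O(1/\Lambda)$ and $\Lambda-T\ge1/2$, so the suppositions above hold. Thus Eq. (7.2) has a root $T_n$ in this interval for every $n$.

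Next I examine stability. Each $A_n$ crosses the limits with nonzero slope, so the period map of a finite platoon is differentiable near the orbit. Its derivative is block triangular. The diagonal blocks are conjugate to $Q^2$, where

$$Q=\begin{pmatrix}1&\Lambda-\delta\\0&1\end{pmatrix}\exp\left[\delta\begin{pmatrix}0&1\\-\alpha&-\beta\end{pmatrix}\right]. \tag{7.3}$$

Let $\phi$ solve $\ddot\phi+\beta\dot\phi+\alpha\phi=0$ with $\phi(0)=0$ and $\dot\phi(0)=1$. The lower left entry of the exponential is $-\alpha\phi(\delta)$. For $t\le T$, Eq. (3.5b) gives $1+y=\epsilon e^{\beta t}\phi$, so $\phi(\delta)=2e^{-\beta\delta}/\epsilon$. With $X_i=e^{\mu_i\delta}$,

$$\det Q=\frac1{X_1X_2}<1,\qquad \operatorname{tr}Q=\frac{X_1+X_2-2(\Lambda-\delta)/(T-1)}{X_1X_2}.$$

Since $(X_1-1)(X_2-1)>0$, the stability condition $|\operatorname{tr}Q|<1+\det Q$ reduces to

$$\frac{2(\Lambda-\delta)}{T-1}<(1+X_1)(1+X_2). \tag{7.4}$$

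As $\Lambda\to\infty$, the left side tends to 2 and the right side to 4, uniformly in $n$.

**Result 6.** *Let $\alpha+2k\ge2/h$, and let the leader alternate between $\pm a_{max}$ with a sufficiently long period $T_p$. Then Eq. (2.1) has a periodic motion in which the velocity range of every follower is at least $1-O(T_p^{-2})$ times that of the leader, uniformly in $n$. This motion is locally exponentially stable for every finite platoon.*

The period need not be very long. Take the parameters of Sec. 4, a mean velocity of 16 m/s and $T_p=14$ s. For $4\le T\le5$ the swings last less than $1/3$ s, so they do not overlap and their variances are below $1/36$. By Eq. (3.13), the left side of Eq. (7.2) exceeds 1 at $T=4$ and is negative at $T=5$. Hence every $T_n$ can be chosen in $(4,5)$.

Here $X_2=X_1^2$ and $X_1^2-X_1=1/(T-1)$, so $X_1>1.2$. The left side of Eq. (7.4) is below $14/3$ and the right side is above $5.3$. Position deviations are at most $\Lambda^2/8$, so every headway lies between 3.75 m and 28.25 m.

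The leader's velocity varies by 7 m/s, and that of every follower by more than 6.6 m/s. The same platoon started in equilibrium obeys $h\dot v_n=v_{n-1}-v_n$ [2], and its periodic response decays with $n$. Both motions are stable and collision free.

## 8. Conclusions

For the linear ACC law with instantaneous response and equal limits, string stability never makes uniform flow globally attracting on a ring of three or more vehicles. The inequality $\alpha+2k\ge2/h$, which damps small disturbances, is also what completes the swing in Sec. 3. Bounded ring motions decay if relative velocities eventually stay within $ha_{max}$, and no larger constant works for all rings.

For strictly string-stable gains, no finite increase in braking removes the waves from large rings. Unlimited braking does so precisely in the region (5.3). Adjusting the acceleration-feedback gain to another constant value does not remove the waves of long period.

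Explicit collision-free conditions were given in Sec. 4 and in the example of Sec. 7. The other motions are guaranteed to lie in the range (2.2) only when the limits are small enough, depending on the other parameters and the wave. I have not shown that any ring wave is attracting. The stability in Sec. 7 is local, and its basin may shrink as the platoon grows.
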